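\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pin}{\pi_\mathsf{in}}
\newcommand{\pout}{\pi_\mathsf{out}}

\begin{document}

\title{Achieving the Capacity of Coupon Collector Channels Without Combinatorial Explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In combinatorial motif-based DNA storage, a synthesis cycle writes $k$ motifs from a library of $n$. Sequencing returns $R$ random samples of them, each replaced by interference with probability $\rho$. The codes of Sokolovskii \textit{et al.} for this Coupon Collector Channel either track about $\binom nk$ symbols during decoding or give up a constant fraction of the information density, and their paper asks whether both costs can be avoided. We show that they can. For every $\alpha>0$, all channel parameters, and any number $N$ of cycles, a randomised construction gives a code with frame error rate $\delta$ that falls short of capacity by $O(\sqrt{Nk}\,(NkR\log n/\delta)^\alpha\log n)$ bits in total. Encoding and decoding take $N(k+R)$ arithmetic operations up to polylogarithmic factors, and all constants depend only on $\alpha$. For fixed $0<\rho<1$, small fixed $\delta$, $2\le k\le n/2$, $R$ proportional to $k$, and large $Nk$, no code improves on this gap by more than a factor $O((Nk\log n)^{3\alpha})$. With a larger gap and polynomial complexity, a single random code approaches the uniform-input mutual information under unequal coverage and skewed interference known only to the decoder.
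\end{abstract}

\section{Introduction}
\label{sec:intro}

Synthesis dominates the cost of storing data in deoxyribonucleic acid (DNA), so each synthesis cycle should carry as much information as possible. Combinatorial motif-based storage writes, in one cycle, a set of $k$ prefabricated strands (\textit{motifs}) chosen from a library of $n$~\cite{yan,preuss}. With $k=n/2$, a cycle holds almost $n$ bits. The method is therefore most attractive for large libraries, where the alphabet of $\binom nk$ symbols is far too large to list.

The first coding schemes for this setting are due to Preuss \textit{et al.}~\cite{preuss,preuss2}, who treat a partly observed symbol as an erasure. Sabary \textit{et al.}~\cite{sabary} and Ye \textit{et al.}~\cite{ye} correct a bounded number of missing motifs in a bounded number of symbols. Sokolovskii \textit{et al.}~\cite{source} derive a probabilistic model from experimental data, the Coupon Collector Channel, and study its capacity with and without interference. They show that erasing partial symbols loses rate, and they come close to capacity in simulations with non-binary spatially coupled codes for $n=8$.

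Their decoder keeps a value for almost every one of the $\binom nk$ symbols. To handle a larger library, they split it into small groups and fix the number of motifs taken from each group. With groups of eight, this costs about $23\%$ of the maximum information density. They pose as an open problem the reduction of this loss, in particular by a decoder that does not track every symbol~\cite[Section IV-D]{source}. They also leave for future work two effects seen in their data: unequal visibility of the cycles and skewed interference.

General results on polar codes~\cite{arikan} leave two obstacles. First, the codes that approach capacity at nearly the optimal speed~\cite{fazeli,gry,wang} are analysed for a fixed alphabet, and their decoders work with distributions over that alphabet. Second, multilevel coding~\cite{sasoglu,liu} replaces a large symbol by a sequence of bits, but it needs their conditional probabilities and pays a separate finite-length penalty for each of them. Even with optimal binary codes, $k$ levels over $N$ cycles give a bound of order $k\sqrt N$ on the total loss. Under such a bound, a larger library does not reduce the number of cycles needed to approach capacity.

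In this work, we solve the open problem of~\cite{source}. We construct codes that achieve the capacity of every Coupon Collector Channel with a number of arithmetic operations nearly linear in the number of motifs written and read (Theorem~\ref{thm:main}). The library size enters only through $\log n$. The total loss is $\sqrt{Nk}\log n$ up to an arbitrarily small power of the parameters, and we prove a nearly matching converse for fixed interference and coverage proportional to $k$ (Section~\ref{sec:channel}). The construction splits the library recursively and lets the number of motifs in each part carry information (Section~\ref{sec:split}). The bits obtained at one level of the recursion are dependent, but the dependence lies entirely in the decoder's side information. This allows us to polarise them within a cycle as well as across cycles (Section~\ref{sec:polar}). Section~\ref{sec:universal} treats unequal visibility and skewed interference, assuming that the decoder knows them.

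Several tools come from earlier work. The map from bits to symbols combines Gallager's many-to-one mapping~\cite{gallager} with enumerative coding~\cite{cover}. Inference on a tree of partial counts appears in~\cite{tarlow}, and Poisson approximation is used for related DNA channels in~\cite{gerzon}. The binary polarisation bound is a version of that of Guruswami, Riazanov, and Ye~\cite{gry}, which we prove in the form needed here. The staggered schedule of Section~\ref{sec:universal} is due to Hassani and Urbanke~\cite{hassani}.

\section{Coupon Collector Channels}
\label{sec:channel}

Let $1\le k<n$. The library is $\{0,\ldots,n-1\}$, and $\cX$ is the set of its $k$-subsets. When $\bx\in\cX$ is written, the channel returns $R\ge1$ independent reads $\by$. Each read is uniform on $\bx$ with probability $1-\rho$ and is drawn from a distribution $Q$ on the library with probability $\rho\in[0,1]$. If motif $i$ is read $\nu_i$ times, then
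\begin{equation}
\label{eq:lik}
\PP(\by|\bx)=\prod_{i\in\bx}\pin(i)^{\nu_i}\prod_{i\notin\bx}\pout(i)^{\nu_i},
\end{equation}
where $\pout(i)=\rho Q(i)$, $\pin(i)=\pout(i)+(1-\rho)/k$, and $0^0=1$.

Uniform $Q$ gives the channel $\CC(n,k,R,\rho)$ of~\cite{source}, and $\rho=0$ is its interference-free version. For uniform $Q$ we drop the argument of $\pin$ and $\pout$ and denote the capacity by $\cC$. This channel is invariant under permutations of the library, so by concavity the uniform input achieves $\cC$.

A code maps $K$ message bits to $N$ symbols, which pass through the channel independently. Its frame error rate (FER) is the probability of decoding a uniform message incorrectly. For a target FER $\delta\in(0,1/2]$, we write
\begin{equation}
L=\frac{Nk\log n}{\delta}\ge2.
\end{equation}
Logarithms are to base $2$, and $h_2$ is the binary entropy function. The concentration inequalities that we use can be found in~\cite{blm}. As is customary for polar codes, we count arithmetic operations on real numbers, including comparison and rounding, at unit cost.\footnote{For rational channel parameters, the probabilities computed below are rational numbers of polynomial length. The algorithms therefore also run in polynomial time when bit operations are counted.}

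\subsection{Codes With Nearly Linear Complexity}

Our main result is the following.

\begin{theorem}
\label{thm:main}
For every $\alpha>0$ there is a constant $c$ such that, for all $n,k,R,\rho,N$, and $\delta$, there is a code for $N$ uses of $\CC(n,k,R,\rho)$ with FER at most $\delta$ and
\begin{equation}
\label{eq:main}
K\ge N\cC-c\sqrt{Nk}\,(RL)^\alpha\log n.
\end{equation}
Its encoder and decoder use at most
\begin{equation}
\label{eq:time}
c\,N(k+R)\log^2n\,\log^4L
\end{equation}
operations. A randomised algorithm, whose expected number of operations is polynomial in $R$ and $L$, outputs such a code with probability at least $1/2$.
\end{theorem}

The proof occupies Sections~\ref{sec:split} and~\ref{sec:polar}. For any fixed channel and $\alpha<1/2$, the rate $K/N$ approaches $\cC$ as $N$ grows. The theorem also applies when $N$ is fixed and the library grows. Take $k=n/2$, $R$ proportional to $n$, and fixed $\rho<1$ and $\delta$. Lemma~\ref{lem:increment} below shows that $\cC$ is of order $n$. Hence a \textit{single cycle} already carries a fraction $1-O(n^{-1/2+3\alpha})$ of the capacity, and it is decoded in $O(n\log^6n)$ operations.

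\subsection{The Smallest Possible Gap to Capacity}

We next show that the gap in~\eqref{eq:main} has the right dependence on $N$, $k$, and $n$ together.

\begin{theorem}
\label{thm:converse}
Fix $0<\rho<1$ and $\lambda\ge1$. There are $\delta_0,t>0$, depending only on $\rho$ and $\lambda$, such that the following holds. If $2\le k\le n/2$, $R\le\lambda k$, and $NR\ge t^2$, then every code for $N$ uses of $\CC(n,k,R,\rho)$ with FER at most $\delta_0$ satisfies
\begin{equation}
\label{eq:converse}
K\le N\cC-\sqrt{NR}\,\log(n/k).
\end{equation}
\end{theorem}

In this range $\log n\le(1+\log k)\log(n/k)$. If also $R\ge k/\lambda$ and $\delta\le\delta_0$ is fixed, the gaps in~\eqref{eq:main} and~\eqref{eq:converse} therefore differ by a factor $O((Nk\log n)^{3\alpha})$.

The proof needs a lower bound on the value of one read. Let $\cC_r$ be the capacity with $r$ reads, with $\cC_0=0$.

\begin{lemma}
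\label{lem:increment}
Let $0\le\rho<1$, $2\le k\le n/2$, and $R\le\lambda k$. There is $c_1>0$, depending only on $\rho$ and $\lambda$, such that $\cC_r-\cC_{r-1}\ge c_1\log(n/k)$ for $1\le r\le R$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $\cX$. Let $P_X$ be the law of a read given $X$, and let $P'$ be the law of read $r$ given the first $r-1$ reads. By the chain rule,
\[
\Delta=\cC_r-\cC_{r-1}=\E\,D_{\mathsf{KL}}(P_X\|P').
\]
By symmetry, $P'$ gives the same mass to all motifs that are unread so far.

Pair each motif of $X$ with a different motif outside $X$. A read hits a given pair with probability $\pin+\pout\le1/k$, so the pair is still unread with probability at least $(1-1/k)^{\lambda k}\ge4^{-\lambda}$. Let $S$ be $(1-\rho)/k$ times the number of unread pairs. Then $\E S\ge\kappa=(1-\rho)4^{-\lambda}$. Each unread pair contributes at least $\pin-\pout=(1-\rho)/k$ to $\|P_X-P'\|_1$. The inequalities of Pinsker and Jensen give $\Delta\ge\kappa^2/2$.

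If $n\ge2\lambda k$, at least $n/2$ motifs are unread. The set $A$ of unread motifs of $X$ then has $P'(A)\le2k/n$ and $P_X(A)\ge S$. Data processing to the indicator of $A$ gives $\Delta\ge\kappa\log(n/2k)-1$. Use this bound when $n/k$ exceeds a sufficiently large constant, and the first bound otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We show that a reliable code tolerates slightly more interference, and then apply a strong converse to the noisier channel. Put
\[
c_2=1+\log\frac1\rho,\quad t=\frac{2c_2+3}{c_1},\quad \delta_0=\frac{e^{-t^2/\rho}}4 .
\]
Let $\epsilon=t/\sqrt{NR}\le1$ and $\rho'=\rho+\epsilon(1-\rho)$. Denote the capacity at $\rho'$ by $\cC'$.

\step{More interference}
The channel at $\rho'$ is obtained by replacing each read with a uniform motif with probability $\epsilon$. Revealing which reads were replaced can only increase the mutual information. Lemma~\ref{lem:increment} thus gives
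\begin{equation}
\label{eq:degrade}
\cC'\le\cC-\epsilon Rc_1\log(n/k).
\end{equation}
The two channels differ only in the law of the $NR$ indicators of interference. The likelihood ratio of these indicators has second moment, under $\rho$, equal to
\[
\left(1+\frac{(\rho'-\rho)^2}{\rho(1-\rho)}\right)^{NR}\le e^{t^2/\rho}.
\]
By the Cauchy--Schwarz inequality, the FER at $\rho'$ is at most $(\delta_0e^{t^2/\rho})^{1/2}=1/2$.

\step{Strong converse}
At $\rho'$, let $\imath=\sum_{j=1}^N\log(\PP(\by_j|\bx_j)/\PP(\by_j))$, where $\PP(\by)$ is the output law under the uniform input. By symmetry, $\imath$ has mean $N\cC'$ for every codeword. All single-read probabilities lie in $[\rho/n,1/k]$, so changing one read changes $\imath$ by at most $2c_2\log(n/k)$. By the Efron--Stein inequality, the standard deviation of $\imath$ is at most $\sigma=c_2\sqrt{NR}\log(n/k)$.

The event $\imath>N\cC'+2\sigma$ has probability at most $1/4$. Outside this event, the likelihood of an output is at most $2^{N\cC'+2\sigma}\prod_j\PP(\by_j)$. Summing over the disjoint decoding regions gives
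\[
\tfrac12\le\PP(\text{correct decoding})\le\tfrac14+2^{N\cC'+2\sigma-K}.
\]
Hence $K\le N\cC'+2\sigma+2$. With~\eqref{eq:degrade}, this yields $K\le N\cC-3\sqrt{NR}\log(n/k)+2$, which implies~\eqref{eq:converse}.
\end{proof}

\section{Recursive Library Splitting}
\label{sec:split}

This section concerns one cycle. We represent its symbol by uniform bits whose posterior probabilities are easy to compute. The distribution $Q$ is arbitrary until Section~\ref{sse:poisson}.

\subsection{From Bits to Symbols}

Let $g=2^{\lfloor\log k\rfloor}$. Build a complete binary tree with $g$ leaves whose nodes are intervals of motifs. The root is the library. An internal node $v$ is split into a left child $v0$ of size $\lceil|v|/2\rceil$ and a right child $v1$ of size $\lfloor|v|/2\rfloor$. There are fewer than $2k$ nodes, the nodes at any one depth have at most two different sizes, and every leaf has size at most $\lceil n/g\rceil\le3n/k$. Set
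\begin{equation}
\label{eq:params}
\begin{aligned}
b&=\lceil3\log L\rceil+11, & D&=b(\lceil\log n\rceil+1),\\
m&=(2g-1)D, & \tau&=1/(64L^2).
\end{aligned}
\end{equation}
Note that $e^3k2^{-b}\le\tau$, $N\tau\le\delta/8$, and $kb\log n\le m\le6kb\log n$.

A set of motifs is \textit{admissible} if it has at most $b$ elements in each leaf. Let $a_v(r)$ be the number of admissible $r$-subsets of $v$. We generate a symbol from the root downwards by assigning to each node $v$ a \textit{weight} $k_v$, the number of motifs to be taken from $v$. The root has weight $k$, and each node chooses among the following \textit{options}:
\begin{enumerate}
\item An internal node of weight $r$ gives its children the weights $s$ and $r-s$ with probability $a_{v0}(s)a_{v1}(r-s)/a_v(r)$.
\item A leaf of weight $r$ selects one of its $r$-subsets uniformly.
\end{enumerate}
The product of these probabilities telescopes. The union $X$ of the selected subsets is therefore uniform on the admissible symbols.

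To make the choice at $v$, partition $[0,1)$ into consecutive half-open intervals whose lengths are the probabilities of the options. Order the options by $s$ at an internal node and colexicographically at a leaf. Choose the option whose interval contains the \textit{seed} $\omega_v$, where the seeds are independent and uniform on $[0,1)$.

Let $W\in\{0,1\}^m$ consist of the first $D$ binary digits of every seed. Let $\Psi(W)\in\cX$ be the symbol obtained when all later digits are set to zero. The encoder will write $\Psi(W)$. We analyse the \textit{ideal model}, in which $X$ is written and $Y$ is its channel output.

\begin{lemma}
\label{lem:seeds}
Let $I$ be the mutual information of the channel under the uniform input on $\cX$. Then
\[
\PP(\Psi(W)\ne X)\le\tau,\qquad H(W|Y)\le m-I+1/N.
\]
\end{lemma}

\begin{proof}
If $\Psi(W)\ne X$, take a highest node $v$ at which the two choices differ. Both procedures give $v$ the same weight, so the dyadic interval of length $2^{-D}$ containing $\omega_v$ contains a boundary between options. There are at most $n^b$ options, and $k_v$ is independent of $\omega_v$. A union bound over the nodes gives probability at most $2kn^b2^{-D}\le2k2^{-b}\le\tau$.

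Let $X^*$ be uniform on $\cX$. For a leaf $v$,
\[
\E\,2^{|X^*\cap v|}=\sum_{S\subseteq v}\PP(S\subseteq X^*)\le(1+k/n)^{|v|}\le e^3.
\]
Thus $X^*$ is inadmissible with probability at most $e^3k2^{-b}\le\tau$. Put $\beta=h_2(\tau)+\tau k\log n$. Conditioning on whether $X^*$ is admissible gives $I\le I(X;Y)+\beta$. Fano's inequality gives $H(X|W)\le\beta$, so $I(X;Y)\le I(W;Y)+\beta$. Since $h_2(\tau)\le2\sqrt\tau$, we have $2\beta\le1/L\le1/N$. Finally, $H(W)=m$.
\end{proof}

Representing symbols in this way thus costs at most one bit over all $N$ cycles.

\subsection{Bit Planes and Their Posterior Probabilities}

A \textit{plane} $p$ is specified by a depth, a node size occurring at that depth, and a digit index $j\le D$. We order the planes by depth, then size, then digit index. Their number $P$ is at most $2(1+\log k)D\le2bD$.

Let $V_p$ be the set of nodes with the given depth and size, so that $|V_p|\le k$. For $v\in V_p$, let $B^p_v$ be digit $j$ of $\omega_v$, and define its side information
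\begin{equation}
Z^p_v=\big(k_v,\ (\nu_i)_{i\in v},\ \text{digits }1,\ldots,j-1\text{ of }\omega_v\big).
\end{equation}
Write $\bB^p$ and $\bZ^p$ for the corresponding vectors indexed by $V_p$. The vectors $\bB^p$ partition the bits of $W$.

\begin{lemma}
\label{lem:planes}
Given $\bZ^p$, the bits $B^p_v$ are independent, and the law of $B^p_v$ depends on $\bZ^p$ only through $Z^p_v$. Moreover,
\[
\sum_pH(\bB^p|\bZ^p)\le H(W|Y).
\]
\end{lemma}

\begin{proof}
Let $d$ be the depth of $p$, and let $\Omega$ be the collection of seeds at smaller depths. It determines the weights at depth $d$. Group the remaining seeds into families, one for each subtree rooted at depth $d$. The family of $v$, together with $k_v$, determines $X\cap v$.

The likelihood~\eqref{eq:lik} is a product over the nodes $v$ at depth $d$, and the factor of $v$ depends only on $X\cap v$ and $(\nu_i)_{i\in v}$. Hence the families are independent given $(\Omega,Y)$, and the law of the family of $v$ depends only on $k_v$ and $(\nu_i)_{i\in v}$. The earlier planes at depth $d$ reveal leading digits of individual seeds, which preserves this product form. This proves the first claim and shows that
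\begin{align*}
H(\bB^p|\bZ^p)&=H(\bB^p|Y,\Omega,\text{earlier planes})\\
&\le H(\bB^p|Y,\text{earlier planes}).
\end{align*}
Summing over $p$ and using the chain rule completes the proof.
\end{proof}

\begin{lemma}
\label{lem:compute}
Suppose that $Y$ is given and that the planes are revealed in order, with the weights at each depth supplied before its first plane. Then all probabilities $\PP(B^p_v=1|Z^p_v)$ can be computed, each before its plane is revealed, in a total of $O(b^4(k+R)\log^2n)$ operations. The same bound holds for evaluating $\Psi$ depth by depth.
\end{lemma}

\begin{proof}
Sort the reads by radix sort in $O(R\log n)$ operations, and store only the nonzero counts. Define
\[
F_v(z)=\sum_{\substack{S\subseteq v\\ \text{admissible}}}z^{|S|}\prod_{i\in S}\pin(i)^{\nu_i}\prod_{i\in v\setminus S}\pout(i)^{\nu_i},
\]
and write $F_v[r]$ for the coefficient of $z^r$.

At a leaf, $F_v$ is $\prod_{i\in v}(\pout(i)^{\nu_i}+\pin(i)^{\nu_i}z)$ truncated after degree $b$. The unread motifs together contribute a power of $1+z$. Thus $F_v$ costs $O(b(1+R_v))$ operations, where $R_v$ is the number of reads in $v$. At an internal node, $F_v=F_{v0}F_{v1}$. The degrees at each depth sum to at most $bk$, and two polynomials of degree $s\ge2$ can be multiplied in $O(s\log^2s)$ operations~\cite{cantor}. All internal nodes therefore cost $O(kb^4)$. The same computation with no reads gives the numbers $a_v(r)$.

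Given $k_v=r$ and the counts, the seed $\omega_v$ is uniform within the interval of each option. Its distribution function is therefore piecewise linear. The probability of the next digit is obtained from the values of this function at the ends and the midpoint of the current dyadic interval. It suffices to evaluate the function at $D$ points per node.

\step{Internal nodes}
Option $s$ has posterior probability $F_{v0}[s]F_{v1}[r-s]/F_v[r]$. We tabulate the cumulative prior and posterior probabilities in $O(r+1)$ operations. Each evaluation is then a binary search of cost $O(b)$.

\step{Leaves}
Number the motifs of $v$ from zero. A point $u\in[0,1)$ belongs to the option of rank $\lfloor u\binom{|v|}r\rfloor$, and the subset $i_1<\cdots<i_r$ has rank $\sum_s\binom{i_s}s$. We recover $i_r,\ldots,i_1$ greedily by $r$ binary searches, in $O(b^2\log n)$ operations. The preceding subsets fall into $r$ classes, where class $s$ consists of the sets
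\[
S\cup\{i_{s+1},\ldots,i_r\},\qquad S\subseteq\{0,\ldots,i_s-1\},\ |S|=s.
\]
The total likelihood of a class is a coefficient of the polynomial for $\{0,\ldots,i_s-1\}$, multiplied by one factor for each remaining read motif. It costs $O(b(1+R_v))$ operations. Adding the classes, interpolating within the current option, and dividing by $F_v[r]$ gives one evaluation in $O(b^2(\log n+R_v))$ operations.

The total is $O(kb^4+Db^2(k\log n+R))$, as required. Evaluating $\Psi$ needs only the prior tables and one search for an option at each node.
\end{proof}

\subsection{Dependence Within a Cycle}
\label{sse:poisson}

The pairs $(B^p_v,Z^p_v)$ in one plane are dependent, because the weights at each depth sum to $k$ and the counts sum to $R$. The next lemma shows that these constraints leave the posterior probabilities unchanged and increase the probability of any event by at most a polynomial factor.

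\begin{lemma}
\label{lem:poisson}
Let $Q$ be uniform and $\Gamma=8\sqrt{kR}$. For every plane $p$ there is a law $\PP^\circ$ for $(\bB^p,\bZ^p)$ with the following properties:
\begin{enumerate}
\item The pairs $(B^p_v,Z^p_v)$, $v\in V_p$, are independent and identically distributed (i.i.d.) under $\PP^\circ$.
\item The conditional law of $\bB^p$ given $\bZ^p$ is the same under $\PP^\circ$ as in the ideal model.
\item Every event $A$ satisfies $\PP(A)\le\Gamma\,\PP^\circ(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Include each motif in a set $X^\circ$ independently with probability $k/n$, and condition on $X^\circ$ being admissible. Different leaves remain independent. Given $X^\circ$, let the counts $\nu_i$ be independent Poisson variables, with mean $R\pin$ for $i\in X^\circ$ and $R\pout$ otherwise. Put $k_v=|X^\circ\cap v|$. Draw each $\omega_v$ independently and uniformly from the interval of the option that $X^\circ$ takes at $v$. This defines $\PP^\circ$.

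The subtrees rooted in $V_p$ are disjoint translates of one another, which gives the first property. Given $k_v$, the set $X^\circ\cap v$ is uniform on the admissible $k_v$-subsets of $v$. The Poisson likelihood of the counts in $v$ equals the factor of $v$ in~\eqref{eq:lik} multiplied by
\[
e^{-R(k_v\pin+(|v|-k_v)\pout)}\prod_{i\in v}\frac{R^{\nu_i}}{\nu_i!}.
\]
This multiplier is a function of $Z^p_v$ and cancels in Bayes' rule. Together with Lemma~\ref{lem:planes}, this gives the second property.

Let $A_0$ be the event that $|X^\circ|=k$ and $\sum_i\nu_i=R$. For every set $X^\circ$ of size $k$, the total count is Poisson with mean $R$. Conditioning on $A_0$ therefore makes $X^\circ$ a uniform admissible symbol and the counts multinomial, which is exactly the ideal model.

It remains to bound $\PP^\circ(A_0)$. The sequence $f(j)=e^{-j}j^j/j!$ is decreasing and satisfies $f(j)\ge1/(e\sqrt j)$. Before conditioning on admissibility, the set has size $k$ with probability $f(k)f(n-k)/f(n)\ge f(k)$. Given this size, it is admissible with probability at least $1-\tau$. Thus $\PP^\circ(A_0)\ge(1-\tau)f(k)f(R)\ge1/\Gamma$, which gives the third property.
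\end{proof}

\section{Polar Codes Over the Coupon Collector Channels}
\label{sec:polar}

Fix $\gamma=\min\{\alpha/8,1/10\}$. From now on, $c$ and the constants in $O(\cdot)$ depend only on $\gamma$, and $c$ may change from line to line. We measure how far an entropy $h\in[0,1]$ is from being polarised by
\[
\phi(h)=\min\{h,1-h\}^\gamma.
\]
For $0<\eta<1$,
\begin{equation}
\label{eq:count}
\min\{1,h/\eta\}\le h+\eta^{-\gamma}\phi(h).
\end{equation}
Indeed, the left-hand side is at most $(h/\eta)^\gamma$ when $h\le1/2$, and $1\le h+\phi(h)$ when $h>1/2$.

\subsection{Binary Transforms}

A \textit{source} is a pair $(B,Z)$ consisting of a bit and discrete side information. The following lemma adapts the random-kernel bounds of~\cite{fazeli,gry}. We need its constant to be uniform over all sources, and we need the factor $\phi(h)$ in order to apply it twice.

\begin{lemma}
\label{lem:polar}
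For every $M\ge1$ there is an efficiently samplable random invertible $M\times M$ binary matrix $\bT_M$, whose law depends only on $M$ and $\gamma$, with the following properties.

Let $(\bB,\bZ)$ consist of $M$ i.i.d. copies of a source with $H(B|Z)=h$. For each realisation of the matrix, put $U=\bT_M\bB$ and $h_i=H(U_i|U_{<i},\bZ)$. Then
\begin{equation}
\label{eq:polar}
\E\sum_{i=1}^M\phi(h_i)\le cM^{1/2+5\gamma}\phi(h).
\end{equation}

The matrix and its inverse can be applied in $O(M\log2M)$ operations. For independent input bits with any given probabilities, the probabilities of $U_i$ given $U_{<i}$ can be computed successively within the same total bound.
\end{lemma}

\begin{proof}
We first treat a uniformly random invertible $\ell\times\ell$ matrix $\bG$ and show that, for a sufficiently large constant $\ell$,
\begin{equation}
\label{eq:kernel}
\E\sum_{i=1}^\ell\phi(h_i)\le\ell^{1/2+5\gamma}\phi(h).
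\end{equation}
Let $\bG_j$ consist of the first $j$ rows. A fixed nonzero vector lies in its null space with probability at most $2^{-j}$, and in its row space with probability at most $2^{j-\ell}$. Let $\mu$ be the conditional law of $\bB$ given $\bZ$, and put $\mu_j=\sum_{\be:\,\bG_j\be=0}\mu(\bB+\be)$. For fixed $\bG$, the chain rule gives
\begin{equation}
\label{eq:tails}
\sum_{i>j}h_i=\E\log\frac{\mu_j}{\mu(\bB)},\quad
\sum_{i\le j}(1-h_i)=\E\log(2^j\mu_j).
\end{equation}
Write $\theta=\min\{h,1-h\}$.

\step{The case $\theta\ge\ell^{-4}$}
The variable $J=-\log\mu(\bB)$ is a sum of $\ell$ i.i.d. nonnegative terms with mean $h$. Each term exceeds $s$ with probability at most $2^{1-s}$. Put $t=\sqrt\ell\log\ell$. By Bernstein's inequality,
\[
\epsilon=2^{1-t}+\E\big[(1+|J-\ell h|)\,\mathbf 1\{|J-\ell h|>t\}\big]
\]
decays faster than every power of $\ell$, uniformly over sources.

The average of $\mu_j$ over $\bG$ is at most $\mu(\bB)+2^{-j}$. By Jensen's inequality, the averages over $\bG$ of the two sums in~\eqref{eq:tails} are at most $\E\log(1+2^{J-j})$ and $\E\log(1+2^{j-J})$, respectively. The first is at most $\epsilon$ for $j\ge\ell h+2t$, and the second is at most $\epsilon$ for $j\le\ell h-2t$. Hence all but $4t+2$ indices satisfy $\E\phi(h_i)\le\epsilon^\gamma$. For large $\ell$, the left-hand side of~\eqref{eq:kernel} is at most $4t+2+\ell\epsilon^\gamma\le\ell^{1/2+\gamma}$. This suffices because $\phi(h)\ge\ell^{-4\gamma}$.

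\step{The case $\theta<\ell^{-4}$}
Put $u=\lceil\sqrt\ell\rceil$ and $q=\PP(B=1|Z)$, and write $|\be|$ for Hamming weight.

If $\theta=h$, let $\cK$ be the null space of $\bG_u$. The inequality $4q(1-q)\le h_2(q)$ gives $\E\,2\sqrt{q(1-q)}\le\sqrt\theta$. By~\eqref{eq:tails} and Jensen's inequality,
\[
\sum_{i>u}h_i\le2\,\E\log\sum_{\be\in\cK}\sqrt{\frac{\mu(\bB+\be)}{\mu(\bB)}}\le2\log\sum_{\be\in\cK}\theta^{|\be|/2}.
\]
If $\theta=1-h$, let $\cK$ be the row space of $\bG_{\ell-u}$. Pinsker's inequality gives $\xi=\E(1-2q)^2\le2\theta\le\sqrt\theta$. By~\eqref{eq:tails}, Jensen's inequality, and Parseval's identity,
\begin{align*}
\sum_{i\le\ell-u}(1-h_i)&\le\log\E\big[2^{\ell-u}\mu_{\ell-u}\big]\\
&=\log\sum_{\be\in\cK}\xi^{|\be|}\le\log\sum_{\be\in\cK}\theta^{|\be|/2}.
\end{align*}

Let $d_0=4+\lceil1/\gamma\rceil$. In both cases, $\cK$ contains a nonzero vector of weight below $d_0$ with probability at most $\ell^{d_0}2^{-u}$. If it contains none, then $\ell\sqrt\theta\le\theta^{1/4}\le1/2$ gives
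\[
\sum_{\be\in\cK\setminus\{0\}}\theta^{|\be|/2}\le\sum_{s\ge d_0}(\ell\sqrt\theta)^s\le2\theta^{d_0/4}\le2\theta\ell^{-1/\gamma}.
\]
Then $\ell-u$ of the indices have $\phi(h_i)\le(6\theta)^\gamma/\ell$. For every matrix and every index we also have $\phi(h_i)\le(\ell\theta)^\gamma$, since $\sum_ih_i=\ell h$. The left-hand side of~\eqref{eq:kernel} is therefore at most
\[
\big(6^\gamma+u\ell^\gamma+\ell^{d_0+1+\gamma}2^{-u}\big)\theta^\gamma,
\]
which proves~\eqref{eq:kernel} for large $\ell$.

\step{Recursion}
Start with $\bT_1=1$. To form $\bT_{\ell^{a+1}}$, apply the same matrix $\bT_{\ell^a}$ to $\ell$ disjoint blocks. Then draw an independent $\bG$ and, for each $i$ in order, apply it to the $\ell$ outputs with index $i$. These outputs, with the earlier outputs and side information of their blocks, are i.i.d. copies of a source. By~\eqref{eq:kernel} and induction, \eqref{eq:polar} holds with $c=1$ for powers of $\ell$. For general $M$, use a block-diagonal matrix with block sizes given by the base-$\ell$ expansion of $M$, and sum a geometric series.

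The transform consists of $O(M\log2M)$ applications of $\ell\times\ell$ matrices. The inputs of each application are independent given the earlier outputs of their blocks. Its successive output probabilities are thus found by summing over $2^\ell$ inputs, and its inputs are known once its outputs are. This is the usual successive cancellation procedure, and it has constant cost per application.
\end{proof}

\subsection{Polarisation Within and Across Cycles}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We transform the seed bits of $N$ cycles, freeze the outputs that the decoder cannot predict, and count the remaining ones.

\step{The transform}
For each plane $p$, arrange the bits $\bB^p$ of the $N$ cycles as the rows of an $N\times|V_p|$ array. Apply one random matrix $\bT_{|V_p|}$ to every row, and then an independent matrix $\bT_N$ to every column. Order the entries column by column. In the ideal model, let $h_e$ be the entropy of entry $e$ given the earlier entries of its array and the vectors $\bZ^p$ of all cycles. The arrays have $Nm$ entries in total. By the chain rule and Lemmas~\ref{lem:seeds} and~\ref{lem:planes},
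\begin{equation}
\label{eq:sum}
\sum_eh_e=N\sum_pH(\bB^p|\bZ^p)\le Nm-N\cC+1.
\end{equation}

\step{Polarisation}
Fix the row transform and let $U=\bT_{|V_p|}\bB^p$ be one transformed row. Let $h_i$ and $h_i^\circ$ be the values of $H(U_i|U_{<i},\bZ^p)$ under $\PP$ and $\PP^\circ$. By the second property in Lemma~\ref{lem:poisson}, they are the expectations of the \textit{same} function
\[
h_2\big(\PP(U_i=1|U_{<i},\bZ^p)\big)\in[0,1]
\]
under the two laws. The third property gives both $h_i\le\Gamma h_i^\circ$ and $1-h_i\le\Gamma(1-h_i^\circ)$. Hence $\phi(h_i)\le\Gamma^\gamma\phi(h_i^\circ)$. By the first property, Lemma~\ref{lem:polar} applies under $\PP^\circ$, so
\[
\E\sum_i\phi(h_i)\le c\,\Gamma^\gamma k^{1/2+5\gamma}.
\]
The cycles are independent. Before the column transform, column $i$ therefore consists of $N$ i.i.d. copies of the source $(U_i,(U_{<i},\bZ^p))$. Applying Lemma~\ref{lem:polar} to each column and summing over the planes, we find that $\Phi=\sum_e\phi(h_e)$ satisfies
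\begin{equation}
\label{eq:potential}
\E\Phi\le cP\,\Gamma^\gamma(Nk)^{1/2+5\gamma}.
\end{equation}
With probability at least $7/8$, the sampled matrices have $\Phi\le8\,\E\Phi$.

\step{The code and its rate}
Put $\eta=\delta/(12Nm)$. Choose a set of \textit{information entries} that contains every $e$ with $h_e\le\eta$ and no $e$ with $h_e>3\eta$. Freeze the other entries to values drawn uniformly once and for all. The encoder puts the message in the information entries, inverts the transforms to obtain $W_1,\ldots,W_N$, and writes $\Psi(W_1),\ldots,\Psi(W_N)$.

By~\eqref{eq:count}, at most $\sum_eh_e+\eta^{-\gamma}\Phi$ entries are frozen. Thus~\eqref{eq:sum} gives
\[
K\ge N\cC-1-\eta^{-\gamma}\Phi.
\]
We have $\eta^{-1}\le72bL$, $P=O(b^2\log n)$, $\Gamma\le8RL$, $Nk\le L$, and $b=O(\log L)$. By~\eqref{eq:potential},
\[
\eta^{-\gamma}\Phi\le c\,b^3(RL)^{7\gamma}\sqrt{Nk}\log n\le c\,(RL)^{8\gamma}\sqrt{Nk}\log n,
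\]
which proves~\eqref{eq:main}.

\step{Decoding}
The decoder processes the planes in order. It computes the weights at the current depth from the digits already decoded, following the definition of $\Psi$, and obtains the bit probabilities from Lemma~\ref{lem:compute}. It runs successive cancellation on all $N$ rows in parallel. At step $i$, the rows supply the input probabilities for successive cancellation on column $i$. A frozen entry is set to its known value, and an information entry to its more probable value. The decoded column is then passed back to the rows. If a division by zero occurs, the decoder declares failure.

The transforms cost $O(Nm\log(2Nk))$ operations. Together with Lemma~\ref{lem:compute}, this gives~\eqref{eq:time} for both encoder and decoder.

\step{Error probability}
Average over the message and the frozen values. Then $W_1,\ldots,W_N$ are independent and uniform. Appending further uniform digits to the seeds couples the system to the ideal model. By Lemma~\ref{lem:seeds}, the symbols, weights, and channel outputs agree in all cycles except with probability $N\tau$.

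When they agree, the decoder computes the exact conditional probabilities of the ideal model up to and including its first wrong decision. A maximum a posteriori decision on entry $e$, made with the correct side information and earlier entries, is wrong with probability at most $h_e/2$, because $\min\{q,1-q\}\le h_2(q)/2$. The average FER is thus at most
\[
N\tau+\tfrac32\eta Nm\le\delta/4.
\]
With probability at least $3/4$, the sampled frozen values give an FER of at most $\delta$.

\step{Construction}
Each $h_e$ is the mean of a $[0,1]$-valued function of the probabilities computed by the decoder when it is given the correct weights and earlier entries. By Hoeffding's inequality, $O(\eta^{-2}\log(Nm))$ simulations of the ideal model estimate all $h_e$ to within $\eta$ with probability at least $7/8$. Take as information entries those with estimate at most $2\eta$. The cost is polynomial in $R$ and $L$. The matrices, estimates, and frozen values are all good with probability at least $1-1/8-1/8-1/4=1/2$.
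\end{proof}

\section{Unequal Visibility and Skewed Interference}
\label{sec:universal}

The code of Theorem~\ref{thm:main} is designed for given $R$ and $\rho$, which may be unknown when an archive is written. In the data analysed in~\cite{source}, coverage also varies between cycles, and the interference is often far from uniform.

We call a sequence $(R_j,\rho_j,Q_j)_{j=1}^N$ a \textit{reading profile}. Cycle $j$ is read through the channel~\eqref{eq:lik} with these parameters, where $R_j=0$ is allowed. Let $I_j$ be the mutual information of that channel under the uniform input on $\cX$. It equals the capacity when $Q_j$ is uniform. The next theorem gives one code for which only the sum of the $I_j$ matters.

\begin{theorem}
\label{thm:universal}
For every $\alpha>0$ there is a constant $c$ with the following property. Given $n,k,N,\delta$, and $K$, there is a random code, shared by the encoder and decoder, whose law does not depend on the reading profile. For every profile that is fixed independently of the code and satisfies
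\begin{equation}
\label{eq:universal}
\sum_{j=1}^NI_j\ge K+c\,kN^{5/6}L^\alpha\log^2n,
\end{equation}
a decoder that knows the profile has FER at most $\delta$, averaged over the code. Encoding and decoding take a number of operations polynomial in $N$, $k$, $\log n$, $\log(1/\delta)$, and $\max_jR_j$.
\end{theorem}

\begin{proof}
We use polarisation to turn uncertainty into erasures and spread the erasures evenly by staggering, as in~\cite{hassani}. Put
\[
w=\lceil N^{1/3}\rceil,\quad N'=\lfloor N/w\rfloor,\quad t=\lceil N^{1/2}\rceil,
\]
and let $M=N'wm$, $\Lambda=t+Pw$, and $\eta=\delta/(12Nm)$. Since $I_j\le m$, we have $\sum_jI_j\le M+wm$. We may thus assume $K\le M$, as otherwise no profile satisfies~\eqref{eq:universal} for large $c$.

\step{The code}
Permute the cycles uniformly and form $N'$ blocks of $w$ cycles. The leftover cycles carry a fixed symbol. Each block draws its own $\bT_w$ and applies it across its cycles at each of the $m$ bit positions of $W$. \textit{Layer} $(p,i)$ of the block consists of the $i$-th outputs for the positions in plane $p$, and has at most $k$ bits. Number the layers $1,\ldots,Pw$ in lexicographic order.

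Each block also draws an independent uniform delay in $\{0,\ldots,t-1\}$. Put each layer in the \textit{group} whose index is the layer number plus the delay. On each of the groups $1,\ldots,\Lambda$, impose $s=\lfloor(M-K)/\Lambda\rfloor$ independent uniformly random homogeneous parity checks. The solution space has dimension at least $K$. The encoder maps the message linearly and injectively into this space, adds a shared uniform mask, inverts the transforms, and applies $\Psi$.

Because of the mask, the bits $W_j$ of the cycles in use are uniform and independent of the permutation, transforms, delays, and checks. As before, we pass to the ideal model at a cost of $N\tau\le\delta/8$ in error probability.

\step{The number of erasures}
Fix the permutation and transforms. For an output bit, let $q$ be its probability of being $1$ given the earlier outputs at the same position and the side information $Z^p_v$ of the $w$ cycles in its block. Call the bit \textit{erased} if $\eta<q<1-\eta$, and let $E$ be the number of erased bits. Except with probability $M\eta\le\delta/12$, every unerased bit equals its more probable value.

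To bound $\E E$, first suppose that a block consists of $w$ independent channel uses whose indices $j$ are drawn uniformly with replacement. Each position then yields i.i.d. copies of the source $(B^p_v,(Z^p_v,j))$. By Lemmas~\ref{lem:seeds} and~\ref{lem:planes}, the entropies of these $m$ sources sum to at most $m-\bar I+1/N$, where $\bar I=\sum_jI_j/N$. An output of entropy $h$ is erased with probability at most $\min\{1,h/\eta\}$. By~\eqref{eq:count} and Lemma~\ref{lem:polar}, the expected number of erasures in the block is at most
\[
w(m-\bar I+1/N)+c\,\eta^{-\gamma}mw^{1/2+5\gamma}.
\]
Sampling without replacement changes the law of the indices by at most $w^2/N$ in total variation, which adds at most $mw^3/N$. Summing over the blocks and using $N'w\bar I\ge\sum_jI_j-wm$ gives
\[
\E E\le M-\sum_jI_j+c\,\eta^{-\gamma}mN^{5/6+2\gamma}.
\]
Changing the seeds and reads of one cycle, changing one transform, or transposing two entries of the permutation changes $E$ by at most $2wm$. Expose the permutation entry by entry, followed by the transforms and the cycles. The resulting martingale has at most $3N$ increments, each bounded by $2wm$. By Azuma's inequality, except with probability $\delta/4$,
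\begin{equation}
\label{eq:erasures}
E\le M-\sum_jI_j+c\,b\,\eta^{-\gamma}mN^{5/6+2\gamma}.
\end{equation}

\step{Decoding}
The decoder processes the groups in order. When it reaches a layer, all earlier layers of that block have been decoded, so Lemmas~\ref{lem:compute} and~\ref{lem:polar} supply the probabilities $q$. It decides the unerased bits and solves the parity checks of the group for the erased ones. This takes polynomially many operations.

The erasure pattern of the ideal model is independent of the delays and checks. Given this pattern, the number of erasures in a group is a sum of $N'$ independent variables in $[0,k]$, with total mean at most $E/t$. Put $a=\log(8\Lambda/\delta)=O(b)$. By Hoeffding's inequality, except with probability $\delta/8$, every group has at most $E/t+k\sqrt{N'a}$ erasures. Random checks fail to determine $r$ erased bits with probability at most $2^{r-s}$. Hence all groups are solved, except with a further probability $\delta/8$, provided that
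\[
s\ge E/t+k\sqrt{N'a}+a.
\]
Since $E\le Nm$, it is enough that
\[
M-K\ge E+\frac{NmPw}t+\Lambda\big(k\sqrt{N'a}+a+1\big).
\]
We have $\Lambda=O(P\sqrt N)$ and $N'\le N^{2/3}$, so the last two terms are $O(mPN^{5/6})=O(kb^3N^{5/6}\log^2n)$. The condition therefore follows from~\eqref{eq:universal} and~\eqref{eq:erasures} for large $c$. The failure probabilities sum to at most $\delta(1/8+1/12+1/4+1/8+1/8)<\delta$.
\end{proof}

\section{Conclusion}

The exponential alphabet of combinatorial motif-based DNA storage does not force a choice between rate and decoding complexity. The capacity of every Coupon Collector Channel can be achieved with a number of arithmetic operations nearly linear in the motifs written and read. In the regime of Theorem~\ref{thm:converse} with $R$ proportional to $k$, the same codes approach capacity almost as quickly as any code can, with $Nk$ playing the role of the block length. At the price of a larger gap, the coverage and interference need not be known at synthesis.

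These results are asymptotic. The constant in Theorem~\ref{thm:main} involves a large polarisation kernel, and we do not claim an improvement over the codes of~\cite{source} at $n=8$. The splitting of Section~\ref{sec:split} does not depend on the kernel, so it could be combined with practical binary codes. Evaluating such a combination, and handling skewed interference that the decoder does not know, remain open.

\end{document}
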